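# Exact δ-Passivity Conditions for Hybrid Learning Rules With and Without Imitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certório, Chang, Martins, Nuzzo and Shoukry found two δ-passive convex cones of learning rules that mix best response, separable excess payoff target (SEPT) and impartial pairwise comparison (IPC) behavior. They asked whether every such mixture is δ-passive. We enlarge both cones by means of necessary and sufficient conditions. First, we add a class of convex imitative rules that includes the replicator rule. When the IPC rates are nondecreasing, δ-passivity of the four-component hybrid is equivalent to one inequality in one variable for each strategy. For example, a mixture of the replicator, Smith and Brown–von Neumann–Nash (BNN) rules with positive weights $\rho,\lambda,\beta$ is δ-passive exactly when $\rho<\lambda+2\beta$. Next, for hybrids without imitation, we determine which ones are δ-passive after the addition of any IPC rule. Under a monotonicity assumption on their own SEPT part, we do the same for the addition of any SEPT rule. This gives sharp constants for how far IPC rates may depart from monotonicity. The question above has a negative answer for every number $n\ge3$ of strategies.

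## 1. Introduction

In a population game, many agents repeatedly revise their strategies according to a learning rule, while a payoff mechanism assigns rewards to the strategies [2]. The rule is rarely known exactly, so one wants convergence guarantees that hold for large families of rules. For contractive games, Hofbauer and Sandholm [3] gave such guarantees for several families, including the best response (BR), SEPT and IPC rules. Fox and Shamma [4] recast their argument as a property of the rule alone, called δ-passivity, which also applies to dynamic payoff mechanisms [5, 6].

### 1.1 Earlier Work on Passivity of Hybrid Rules

An agent who alternates between behaviors follows a hybrid rule [7]. Certório et al. [1] proved δ-passivity for three families of hybrids:

- BR and IPC [1, Theorem 1];
- BR, SEPT and IPC with nondecreasing IPC rates [1, Theorem 2];
- BR, SEPT and IPC with two strategies [1, Theorem 3].

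They left the general three-component case open. Their second theorem supplies the δ-passive rules used in [8].

None of these families contains imitation, and the replicator rule by itself is not δ-passive [9, Proposition III.5]. Hybrids with imitation have since been treated through counterclockwise dissipativity [10, 11]. That method allows any imitation weight, but a memoryless game meets its hypothesis only if it is a potential game [10, Theorem 1]. The lack of a storage function for imitative rules is noted in [11, Remark 2].

### 1.2 Contributions and Structure of the Paper

Theorem 1 extends [1, Theorem 2] to hybrids with convex imitation. For nondecreasing IPC rates, it identifies all the δ-passive ones. These rules therefore converge in contractive games, whether or not there is a potential.

Theorems 2 and 3 concern hybrids without imitation. They identify largest δ-passive cones, in senses made precise in §5. As a consequence, the monotonicity hypothesis of [1, Theorem 2] can be weakened to $\psi_j(u)\le2\psi_j(v)$ for $u\le v$, where $\psi_j$ are the IPC rates. If the rates are the same for all strategies, the factor $2$ improves to $2(n-1)/(n-2)$. Both factors are optimal for every $n\ge3$. Example 3 answers the open question of [1] negatively.

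Sections 2 and 3 give the framework, and §4 poses the problem. The results are stated in §5 and proved in §6 and the Appendix. Section 7 applies them to a congestion game, and §8 concludes.

## 2. Framework

There is one population with $n\ge2$ strategies. Its state $x$ lies in the simplex $\mathbb X=\{x\in\mathbb R^n_{\ge0}:\sum_ix_i=1\}$, and $p\in\mathbb R^n$ is the payoff vector.

**Notation.** A prime on a vector denotes transposition, $e_i$ is the $i$-th unit vector, and $[u]_+=\max\{u,0\}$. We write

$$\hat p_j=p_j-p'x,\qquad M=\max_j\hat p_j,\qquad \mathfrak B(p)=\arg\max_{y\in\mathbb X}p'y .$$

Thus $\sum_ix_i\hat p_i=0$ and $M\ge0$, and $M=0$ exactly when $x\in\mathfrak B(p)$. Let $\mathbb D$ be the set of payoff vectors with two equal entries. For $R\in(0,\infty]$, let

$$\mathbb P_R=\{p\in\mathbb R^n:\max_jp_j-\min_jp_j<R\}.$$

A convex cone is a set closed under addition and multiplication by positive scalars.

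### 2.1 Learning Rules

A learning rule $\mathcal T$ specifies the rate $\mathcal T_{ij}(x,p)\ge0$ of switching from $i$ to $j$. Its vector field is

$$\mathcal V(x,p)=\sum_{i,j}x_i\mathcal T_{ij}(x,p)(e_j-e_i).\tag{1}$$

The best response rule is $\mathcal T^{\rm BR}_{ij}=\mathcal Y_j(p)$, where $\mathcal Y(p)$ is the uniform distribution on the strategies of maximal payoff. Every rule below has the form $a\mathcal T^{\rm BR}+\mathcal T^c$, with $a\ge0$ and $\mathcal T^c$ continuous.

### 2.2 Payoff Trajectories and Filippov Solutions

A payoff trajectory on $[0,\infty)$ is *valid* if it is locally absolutely continuous. A *solution* is a locally absolutely continuous $x:[0,\infty)\to\mathbb X$ such that, for almost every $t$,

$$\dot x=a(b-x)+\mathcal V^c(x,p)\quad\text{for some }b\in\mathfrak B(p),\tag{2}$$

where $\mathcal V^c$ is the vector field of $\mathcal T^c$. This is the Filippov solution concept of [1]. For $p\notin\mathbb D$, it reads $\dot x=\mathcal V(x,p)$.

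## 3. δ-Passivity and Nash Equilibria Seeking

**Definition 1 (δ-passivity).** A rule is *δ-passive on $\mathbb P_R$* if there are a locally Lipschitz storage function $\mathcal S\ge0$ and a continuous function $\mathcal P\ge0$ on $\mathbb X\times\mathbb P_R$ with the following properties. Each of them vanishes exactly when $x\in\mathfrak B(p)$. For every valid $p$ with values in $\mathbb P_R$ and every solution $x$,

$$\frac d{dt}\mathcal S(x,p)\le\dot x'\dot p-\mathcal P(x,p)\quad\text{for almost every }t.\tag{3}$$

When $R=\infty$ we simply say *δ-passive*. This is the definition in [1]. Finite $R$ is useful when payoff differences are known to be bounded.

### 3.1 Canonical Classes of Learning Rules

A *rate* is a continuous function on $\mathbb R$ that is zero on $(-\infty,0]$ and positive on $(0,\infty)$.

**Definition 2 (SEPT and IPC).** A SEPT rule is $\mathcal T_{ij}=\phi_j(\hat p_j)$ and an IPC rule is $\mathcal T_{ij}=\psi_j(p_j-p_i)$, where all $\phi_j$ and $\psi_j$ are rates.

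The standard examples are $\mathcal T^{\rm BNN}_{ij}=[\hat p_j]_+$ and $\mathcal T^{\rm Smith}_{ij}=[p_j-p_i]_+$. A *weighted BNN rule* is $\mathcal T_{ij}=\beta_j[\hat p_j]_+$ with all $\beta_j>0$.

**Definition 3 (Convex imitation).** A convex imitative rule is

$$\mathcal T_{ij}=x_j[\chi(\hat p_j)-\chi(\hat p_i)]_+,$$

where $\chi:\mathbb R\to\mathbb R$ is convex and nondecreasing and $\chi(0)=0$.

Its vector field has entries $x_i\big(\chi(\hat p_i)-\sum_jx_j\chi(\hat p_j)\big)$. This is an excess payoff version of the convex monotone selection dynamics of Hofbauer and Weibull [12]. The choice $\chi(u)=u$ gives the replicator rule $\mathcal T^{\rm Rep}_{ij}=x_j[p_j-p_i]_+$.

### 3.2 δ-Passivity and Contractive Games

A Lipschitz game $\mathcal F:\mathbb X\to\mathbb R^n$ is *contractive* if $(y-x)'(\mathcal F(y)-\mathcal F(x))\le0$ for all $x,y\in\mathbb X$. Its Nash equilibria form the set $\mathbb{NE}(\mathcal F)=\{x:x\in\mathfrak B(\mathcal F(x))\}$. The following argument is standard [1, 3, 4].

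**Proposition 1.** *Let $\mathcal F$ be contractive with values in $\mathbb P_R$, and let the rule be δ-passive on $\mathbb P_R$. Then $\mathbb{NE}(\mathcal F)$ is globally asymptotically stable under $p=\mathcal F(x)$.*

*Proof.* Contractivity gives $\dot x'\dot p\le0$ almost everywhere. Hence $L(x)=\mathcal S(x,\mathcal F(x))$ satisfies $\dot L\le-\mathcal P(x,\mathcal F(x))$. The function $L$ is continuous and vanishes exactly on $\mathbb{NE}(\mathcal F)$, which gives stability. On each compact set $\{L\ge\epsilon\}$ with $\epsilon>0$, the function $\mathcal P(x,\mathcal F(x))$ is bounded away from zero. So $L\to0$ along every solution. ∎

## 4. Hybrid Learning Rules and Main Problem

**Definition 4 (Hybrid rule).** The hybrid rule with data $(a,\phi,\psi,\chi)$ is

$$\mathcal T_{ij}=a\mathcal Y_j(p)+\phi_j(\hat p_j)+\psi_j(p_j-p_i)+x_j[\chi(\hat p_j)-\chi(\hat p_i)]_+ .\tag{4}$$

Here $a\ge0$, each of $\phi$ and $\psi$ is either an $n$-tuple of rates or zero, $(a,\phi,\psi)\ne0$, and $\chi$ is as in Definition 3. The rule is *nonimitative* if $\chi=0$.

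The mixing weights are absorbed into the data. Adding rules adds their data, so the hybrids form a convex cone. The nonimitative ones are the hybrids of [1].

Let $\Phi_j,\Psi_j,\Xi$ be the primitives of $\phi_j,\psi_j,\chi$ that vanish at $0$. All of them are nonnegative. Define

$$\mathcal S(x,p)=aM+\sum_j\Phi_j(\hat p_j)+\sum_{i,j}x_i\Psi_j(p_j-p_i)+\sum_ix_i\Xi(\hat p_i).\tag{5}$$

The first three terms come from [3], and their sum is the storage function of [1]. For the replicator rule, the last term is half the payoff variance. That function appears in the proof that the replicator rule is not δ-passive [9, Proposition III.5].

> **Main Problem.** Determine how much imitation a δ-passive hybrid can contain, and how far the δ-passive cones of [1] can be enlarged.

## 5. Main Results

Whenever a hybrid rule is δ-passive, its storage function is (5); see Lemma 1. Our negative statements exclude every storage function allowed by Definition 1.

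**Theorem 1.** *Let $n\ge2$ and $R\in(0,\infty]$. Let $\mathcal T$ be a hybrid rule in which every $\psi_j$ is nondecreasing, possibly zero. Then $\mathcal T$ is δ-passive on $\mathbb P_R$ if and only if*

$$\mu_j(u):=au+u\phi_j(u)+\Psi_j(u)-\Xi(u)>0\quad\text{for all }j\text{ and all }0<u<R.\tag{6}$$

*In that case one can take*

$$\mathcal P=a\min_j\mu_j(M)+\sum_j\mu_j([\hat p_j]_+)\Big(\phi_j(\hat p_j)+\sum_ix_i\psi_j(p_j-p_i)\Big).\tag{7}$$

Since $\mu_j$ is linear in the data, the δ-passive rules of this family form a convex cone. When $\chi=0$, condition (6) always holds. The nonimitative part of the cone is therefore exactly the cone of [1, Theorem 2].

**Example 1.** Take nonnegative weights with $a+\beta+\lambda>0$, and let

$$\mathcal T=a\mathcal T^{\rm BR}+\beta\mathcal T^{\rm BNN}+\lambda\mathcal T^{\rm Smith}+\rho\mathcal T^{\rm Rep}.$$

Then $\mu_j(u)=au+(\lambda+2\beta-\rho)u^2/2$. For every $n\ge2$, this rule is δ-passive on $\mathbb P_R$ exactly when

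$$\rho<\lambda+2\beta\quad(\text{if }a=0),\qquad\rho\le\lambda+2\beta+\frac{2a}R\quad(\text{if }a>0).\tag{8}$$

**Example 2.** Let $\chi(u)=e^u-1$, $\phi_j(u)=\beta(e^{[u]_+}-1)$ with $\beta>0$, $a=0$ and $\psi=0$. Strict convexity gives $\Xi(u)<u\chi(u)/2$ for $u>0$, and the ratio of the two sides tends to $1$ as $u\downarrow0$. So the rule is δ-passive exactly when $\beta\ge1/2$.

We now remove the monotonicity assumption on the IPC rates, for nonimitative rules. Put $K_j(u)=\Psi_j(u)+u\psi_j(u)$ and, for $r,s>0$,

$$E_j(u;r,s)=\Psi_j(u)-\frac{sK_j(u+r)+rK_j(u-s)}{r+s}.$$

Call a nonimitative hybrid *regular* if every function $u\mapsto u\phi_j(u)$ is nondecreasing. This holds, for instance, when $\phi=0$ or when all $\phi_j$ are nondecreasing.

**Theorem 2.** *For a regular nonimitative hybrid $\mathcal T$, the following are equivalent.*

1. *For all $r,s>0$ and every $z\in\mathbb R^n$ that has $-r$, $0$ and $s$ among its entries,*
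$$\sum_jE_j(z_j;r,s)\le a\max_jz_j+\sum_jz_j\phi_j(z_j).\tag{9}$$
2. *$\mathcal T$ is δ-passive, and so is $\mathcal T+\tilde{\mathcal T}$ for every SEPT rule $\tilde{\mathcal T}$, regular or not.*
3. *$\mathcal T+\tilde{\mathcal T}$ is δ-passive for every weighted BNN rule $\tilde{\mathcal T}$.*

*The regular rules satisfying (9) form the largest δ-passive convex cone of regular nonimitative hybrids that contains all weighted BNN rules.*

For $n=2$ there is no such vector $z$, so the condition is vacuous. This explains the two-strategy result [1, Theorem 3].

Call a rate $\psi$ *$\kappa$-monotone* if $\psi(u)\le\kappa\psi(v)$ whenever $u\le v$. The hypothesis of [1, Theorem 2] is the case $\kappa=1$.

**Corollary 1.** *Let $n\ge3$. A nonimitative hybrid, with arbitrary BR and SEPT parts, is δ-passive in each of the following cases:*

- *(a) every $\psi_j$ is $2$-monotone;*
- *(b) $\psi_1=\dots=\psi_n$ is $\kappa_n$-monotone, where $\kappa_n=2(n-1)/(n-2)$.*

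*For every $n\ge3$, each statement becomes false if its constant is increased.*

**Corollary 2.** *Fix regular nonimitative data with strategy-independent rates $\phi_j=\phi_*$ and $\psi_j=\psi_*$, and let $\Psi_*(u)=\int_0^u\psi_*$. The conditions of Theorem 2 hold for all $n$ if and only if there is a convex function $H:\mathbb R\to\mathbb R$ with*

$$\Psi_*(u)-u\phi_*(u)\le H(u)\le\Psi_*(u)+u\psi_*(u)\quad\text{for all }u.$$

**Example 3.** The rule

$$\mathcal T_{ij}=[p_j-p_i]_+e^{-(p_j-p_i)}+\tfrac1{200}\big(\mathcal Y_j(p)+[\hat p_j]_+\big)$$

is not δ-passive for any $n\ge3$, as verified in §6.2. This answers the question in [1, §8]. The same IPC rate is used in [1] to illustrate the two-strategy theorem.

The last theorem enlarges the cone of [1, Theorem 1] as far as is possible among nonimitative hybrids.

**Theorem 3.** *Let $\mathcal T$ be a nonimitative hybrid. Then $\mathcal T+\tilde{\mathcal T}$ is δ-passive for every IPC rule $\tilde{\mathcal T}$ if and only if*

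$$\sum_{j:\,p_j>c}\mathcal V_j(x,p)\ge0\quad\text{for all }x\in\mathbb X,\ p\notin\mathbb D,\ c\in\mathbb R.\tag{10}$$

*The rules satisfying (10) form the largest δ-passive convex cone of nonimitative hybrids that contains all IPC rules. If $\phi_j(u)=\beta_j[u]_+$ and $\psi_j(u)=\lambda_j[u]_+$, then (10) is equivalent to*

$$\lambda_j\ge\sum_{i\notin\{j,k\}}\beta_i\quad\text{for all }j\ne k.\tag{11}$$

**Example 4.** The rule $a\mathcal T^{\rm BR}+\beta\mathcal T^{\rm BNN}+\lambda\mathcal T^{\rm Smith}+\tilde{\mathcal T}$ is δ-passive for every IPC rule $\tilde{\mathcal T}$ exactly when $\lambda\ge(n-2)\beta$.

## 6. Auxiliary Results and Proofs

For a hybrid rule and a fixed pair $(x,p)$, define

$$\omega=a+\sum_j\phi_j(\hat p_j)+\sum_ix_i\chi(\hat p_i),\qquad h(y)=\sum_j\Psi_j(\hat p_j-y)+\Xi(y)-\omega y,$$

and

$$\mathcal J(x,p)=\sum_ih(\hat p_i)\mathcal V_i(x,p)=-\sum_{i,j}x_i\mathcal T_{ij}\big(h(\hat p_i)-h(\hat p_j)\big).\tag{12}$$

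The next lemma adapts the differential characterization of Park, Shamma and Martins [9, Theorem III.3 and its proof] to Definition 1.

**Lemma 1.** *Let $\mathcal T$ be a hybrid rule.*

- *(a) Suppose that $\mathcal P\ge0$ is continuous on $\mathbb X\times\mathbb P_R$, vanishes exactly when $M=0$, and satisfies $\mathcal J\le-\mathcal P$ for $p\in\mathbb P_R\setminus\mathbb D$. Then $\mathcal T$ is δ-passive on $\mathbb P_R$, with this $\mathcal P$ and the storage function (5).*
- *(b) If $\mathcal T$ is δ-passive on $\mathbb P_R$, then its storage function is (5), and $\mathcal J(x,p)<0$ whenever $p\in\mathbb P_R\setminus\mathbb D$ and $M>0$.*

*Proof.* The function (5) is nonnegative and locally Lipschitz. If $M=0$, then $\hat p\le0$ with equality on the support of $x$, so $\mathcal S=0$. If $M>0$, some strategy in use has less than the maximal payoff, and one of the first three terms of (5) is positive.

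Take a valid $p$ and a solution $x$. At almost every time, the derivative of $\max_jp_j$ equals $\dot p_k$ for every maximizer $k$, because $\max_jp_j-p_k$ has a minimum there. Hence, with $b$ as in (2),

$$\dot M=(b-x)'\dot p-p'\dot x,\qquad\frac d{dt}\hat p_j=(e_j-x)'\dot p-p'\dot x.$$

Differentiate (5). The coefficient of $\dot p$ is

$$a(b-x)+\sum_j\big(\phi_j(\hat p_j)+x_j\chi(\hat p_j)\big)(e_j-x)+\sum_{i,j}x_i\psi_j(p_j-p_i)(e_j-e_i),$$

which equals $\dot x$. Collecting the other terms and using $p'\dot x=\hat p'\dot x$, we obtain

$$\frac d{dt}\mathcal S(x,p)=\dot x'\dot p+\sum_ih(\hat p_i)\dot x_i\quad\text{almost everywhere.}\tag{13}$$

(a) For each maximizer $k$ of $p$, the vector $v=a(e_k-x)+\mathcal V^c(x,p)$ is a limit of vectors $\mathcal V(x,p^m)$ with $p^m\to p$ and $p^m\in\mathbb P_R\setminus\mathbb D$. By continuity, $\sum_ih(\hat p_i)v_i\le-\mathcal P(x,p)$. Since $\dot x$ is a convex combination of these vectors, (13) gives (3).

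(b) Let $\tilde{\mathcal S},\tilde{\mathcal P}$ satisfy Definition 1, and put $W=\tilde{\mathcal S}-\mathcal S$. Fix $x^0\in\mathbb X$ and a connected component $C$ of $\mathbb P_R\setminus\mathbb D$. The set $C$ is convex and has $0$ in its closure. For $p^0,p^1\in C$ and $\tau>0$, use the input

$$p(t)=p^0+\min\{t/\tau,1\}(p^1-p^0).$$

On $\mathbb X\times C$, the field $\mathcal V$ is continuous, its entries sum to zero, and $\mathcal V_i\ge0$ when $x_i=0$. So it lies in the tangent cone of $\mathbb X$. Nagumo's existence theorem [14] then gives a $C^1$ solution that starts at $x^0$ and stays in $\mathbb X$.

By (3) and (13), $\dot W\le-\mathcal J$ along this solution. Both $\mathcal J$ and $\mathcal V$ are bounded along it, uniformly in $\tau$. Therefore

$$W(x(\tau),p^1)-W(x^0,p^0)\le O(\tau),\qquad x(\tau)=x^0+O(\tau).$$

Let $\tau\to0$, and then exchange $p^0$ and $p^1$. This shows that $W(x^0,\cdot)$ is constant on $C$. By continuity the constant is $W(x^0,0)$, which is zero because $\mathfrak B(0)=\mathbb X$. By density, $\tilde{\mathcal S}=\mathcal S$ everywhere.

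Finally, take $p^1=p^0$. Then (3) and (13) give $\mathcal J\le-\tilde{\mathcal P}$ for almost every $t$, and hence at $t=0$ by continuity. ∎

### 6.1 Proof of Theorem 1

*Necessity.* Fix $j$ and $0<u<R$, and choose $i\ne j$. Let $x=e_i$, $p_i=0$ and $p_j=u$. Give the other strategies distinct payoffs in $(u-R,0)$. Then $\hat p=p$, $\omega=a+\phi_j(u)$, and

$$\mathcal V=\big(a+\phi_j(u)+\psi_j(u)\big)(e_j-e_i),\qquad h(0)-h(u)=\mu_j(u).$$

So $\mathcal J=-\big(a+\phi_j(u)+\psi_j(u)\big)\mu_j(u)$, and Lemma 1(b) forces $\mu_j(u)>0$.

*Sufficiency.* Assume (6), and fix $x\in\mathbb X$ and $p\in\mathbb P_R\setminus\mathbb D$. A single switch can increase $h$. We show that all the switches into one strategy, taken together, cannot.

Jensen's inequality gives $\sum_ix_i\chi(\hat p_i)\ge\chi(0)=0$, so

$$\omega\ge a+\sum_j\phi_j(\hat p_j).\tag{14}$$

The function $h$ is $C^1$, and it is convex because $\chi$ and all $\psi_j$ are nondecreasing. Its slope at $0$ is $-\gamma$, where $\gamma=\omega+\sum_j\psi_j(\hat p_j)\ge0$. Hence $h$ is nonincreasing on $(-\infty,0]$, and

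$$h(y)\ge h(0)-\gamma y\quad\text{for all }y.\tag{15}$$

Write $\mathcal T_{ij}=f_j(\hat p_i)$, where

$$f_j(y)=a\mathcal Y_j(p)+\phi_j(\hat p_j)+\psi_j(\hat p_j-y)+x_j[\chi(\hat p_j)-\chi(y)]_+$$

is nonnegative and nonincreasing in $y$. By (12), $\mathcal J=-\sum_jI_j$, where

$$I_j=\sum_ix_if_j(\hat p_i)\big(h(\hat p_i)-h(\hat p_j)\big).$$

Suppose first that $\hat p_j<0$. Then $j$ is not a maximizer, and $f_j(y)=0$ for $y\ge\hat p_j$. Only indices with $\hat p_i<\hat p_j<0$ contribute, and for these $h(\hat p_i)\ge h(\hat p_j)$. Thus $I_j\ge0$.

Suppose next that $u:=\hat p_j\ge0$. Then $u<R$. Keeping only the term $l=j$ of the following sum, and using (14), we get

$$h(0)-h(u)=\sum_l\big(\Psi_l(\hat p_l)-\Psi_l(\hat p_l-u)\big)+\omega u-\Xi(u)\ge\mu_j(u).$$

With (15), this gives $h(\hat p_i)-h(u)\ge\mu_j(u)-\gamma\hat p_i$ for every $i$. Since $\sum_ix_i\hat p_i=0$ and $f_j$ is nonincreasing,

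$$\sum_ix_i\hat p_if_j(\hat p_i)=\sum_ix_i\hat p_i\big(f_j(\hat p_i)-f_j(0)\big)\le0.$$

It follows that

$$I_j\ge\mu_j(u)\sum_ix_if_j(\hat p_i)\ge\mu_j(u)\Big(a\mathcal Y_j(p)+\phi_j(u)+\sum_ix_i\psi_j(p_j-p_i)\Big).$$

Summing over $j$ gives $\mathcal J\le-\mathcal P$, with $\mathcal P$ as in (7).

This $\mathcal P$ is continuous and nonnegative, and it vanishes when $M=0$. Suppose that $M>0$. If $a>0$, the first term of (7) is positive. Otherwise $\phi$ or $\psi$ is nonzero, and the summand belonging to a maximizer is positive. Lemma 1(a) completes the proof. ∎

**Remark 1.** The convexity of $\chi$ cannot simply be dropped. Lemma 1 does not use it, so the lemma applies to $n=2$, $\chi(u)=\min\{u,0\}$, $\psi_j(u)=\lambda[u]_+$, $a=0$ and $\phi=0$. Here (6) holds for every $\lambda>0$. At $x=(2/3,1/3)'$ and $p=(-1,2)'$, however, $\mathcal V_2>0$ and $h(2)-h(-1)=(3-9\lambda)/2$. So $\mathcal J>0$ when $\lambda<1/3$. Example 3 shows that the monotonicity of the $\psi_j$ cannot simply be dropped either.

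### 6.2 Proof of Theorem 2

For a nonimitative hybrid, set

$$g_i=\sum_j\Psi_j(p_j-p_i),\qquad G_i=\sum_jK_j(p_j-p_i),\qquad w_k=a\mathcal Y_k(p)+\phi_k(\hat p_k),$$

$$B=aM+\sum_j\hat p_j\phi_j(\hat p_j),\qquad Q=\sum_{i,j}x_i\psi_j(p_j-p_i)(g_i-g_j).$$

If $p_i\le p_j$, then $g_i-g_j\ge\Psi_j(p_j-p_i)\ge0$. This ordering is the key fact in the IPC analysis of [3], and it also underlies Zusai's approach through net gains [13].

The functions $Q$ and $\omega B$ are continuous and nonnegative. If $\psi\ne0$, then $Q$ vanishes exactly when $M=0$. If $(a,\phi)\ne0$, the same is true of $\omega B$. In those cases each can serve as $\mathcal P$ in Lemma 1(a).

Let $\mathcal V^\psi$ be the vector field of the IPC part. Then

$$\mathcal V=\mathcal V^\psi+\sum_kw_k(e_k-x),\qquad h(\hat p_i)=g_i-\omega\hat p_i,\qquad\omega=\sum_kw_k.$$

Also $g'\mathcal V^\psi=-Q$ and $p'\mathcal V=(G-g)'x+B$. Substitution in (12) gives

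$$\mathcal J=g'\mathcal V-\omega\,p'\mathcal V=-Q+\sum_kw_k\big(g_k-G'x-B\big).\tag{16}$$

*1 ⇒ 2.* If $\psi=0$, then $\mathcal J=-\omega B$, both for $\mathcal T$ and for $\mathcal T+\tilde{\mathcal T}$, and Lemma 1(a) applies. Assume $\psi\ne0$. Since $w_k>0$ implies $\hat p_k\ge0$, it suffices to prove

$$g_k\le G'x+B\quad\text{whenever }\hat p_k\ge0,\tag{17}$$

for then $\mathcal J\le-Q$. Adding a SEPT rule leaves $g$, $G$ and $Q$ unchanged and cannot decrease $B$. So we need (17) only for $\mathcal T$.

Fix $x$, $p$ and $k$ with $\hat p_k\ge0$, and put $z_j=p_j-p_k$. Let $B_0\ge0$ be the right side of (9) at this $z$. Since $\hat p_j\ge z_j$ for all $j$, regularity gives $B\ge B_0$.

The point $x$ lies in the polytope $\{y\in\mathbb X:z'y\le0\}$, which is also used in the appendix of [1]. It is enough to check $g_k\le G'y+B_0$ at its vertices. These are of two kinds.

- The vertex is $y=e_i$ with $z_i\le0$. Then $g_k\le g_i\le G_i$.
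- The vertex is $y=(se_i+re_l)/(r+s)$, with $z_i=-r<0$ and $z_l=s>0$. Then $g_k-G'y=\sum_jE_j(z_j;r,s)$. Since $z_k=0$, this is at most $B_0$ by (9).

*2 ⇒ 3* is immediate.

*3 ⇒ 1.* Suppose that (9) fails at some $z$ with $z_i=-r$, $z_k=0$ and $z_l=s$. Perturbing the other entries, we may assume that $z\notin\mathbb D$. Let $B_0$ again be the right side of (9). For $0<\epsilon<r$, put

$$p=z,\qquad x^\epsilon=\frac{(s+\epsilon)e_i+(r-\epsilon)e_l}{r+s}.$$

Then $\hat p_j=z_j+\epsilon$ for all $j$. Let $\tilde{\mathcal T}$ be the weighted BNN rule with $\beta_k=\epsilon^{-3/2}$ and $\beta_j=\epsilon$ for $j\ne k$.

Evaluate (16) for $\mathcal T+\tilde{\mathcal T}$ at $(x^\epsilon,p)$ and let $\epsilon\to0$. The added rule contributes $\epsilon^{1/2}+O(\epsilon)$ to $B$, so $B\to B_0$. Hence

$$g_k-G'x^\epsilon-B\longrightarrow\sum_jE_j(z_j;r,s)-B_0>0.$$

Moreover $w_k\ge\epsilon^{-1/2}$, while $Q$ and the other summands stay bounded. So $\mathcal J\to+\infty$. By Lemma 1(b), $\mathcal T+\tilde{\mathcal T}$ is not δ-passive for small $\epsilon$.

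*The cone.* Regularity and (9) are preserved under sums and positive multiples, and weighted BNN rules satisfy both. Every member of a δ-passive convex cone containing all weighted BNN rules satisfies statement 3. This proves the last assertion. ∎

**Verification of Example 3.** Put $\beta=1/200$ and, for $r>0$,

$$p_1=-r,\quad p_2=1,\quad p_3=2,\quad p_j=-r-j\ \ (j\ge4),\qquad x=\frac{2e_1+re_3}{r+2}.$$

Then $\hat p=p$. The only nonzero weights are $w_2=\beta$ and $w_3=3\beta$, and $B=7\beta$. Also $g_2=1-2/e$ and $g_3=G_3=0$.

The functions $\psi_j$, $\Psi_j$ and $K_j$ are bounded, and $x_1\to0$ as $r\to\infty$. Hence $Q\to0$ and $G'x\to0$. By (16),

$$\mathcal J\longrightarrow\beta(1-2/e-28\beta)>0.$$

Lemma 1(b) rules out δ-passivity. ∎

### 6.3 Proof of Theorem 3

*Sufficiency.* For $p\notin\mathbb D$, the BR and IPC rules move agents only to higher payoffs, so they satisfy (10). Condition (10) is also preserved under sums and positive multiples. It therefore suffices to show that (10) implies δ-passivity.

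Fix $p\notin\mathbb D$ and relabel the strategies so that $p_1<\dots<p_n$. Then $g_1\ge\dots\ge g_n$, and summation by parts gives

$$g'\mathcal V=\sum_{m=1}^{n-1}(g_{m+1}-g_m)\sum_{j>m}\mathcal V_j\le0.$$

Since $p'\mathcal V\ge B$, (16) yields $\mathcal J\le-\omega B$. This suffices when $(a,\phi)\ne0$. Otherwise $\psi\ne0$ and $\mathcal J=-Q$. In both cases Lemma 1(a) applies.

*Necessity.* Suppose that (10) fails at $(x,p)$. With the same labeling, $\sum_{i\le m}\mathcal V_i>0$ for some $1\le m<n$. In particular $\mathcal V\ne0$, so $M>0$. Choose $\epsilon>0$ so small that $v=\mathcal V+\epsilon\mathcal V^{\rm Smith}$ still satisfies $\sum_{i\le m}v_i>0$ at $(x,p)$.

Let $\zeta\ge0$ be a Lipschitz function with integral $1$, supported in the open interval $(p_n-p_{m+1},\,p_n-p_m)$. For $N\ge0$, add the IPC rule with rates

$$\tilde\psi_j(u)=\epsilon[u]_+\ \ (j<n),\qquad\tilde\psi_n(u)=\epsilon[u]_++N\zeta(u).$$

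The function $\zeta$ vanishes at every difference $p_n-p_i$. So the total vector field at $(x,p)$ is $v$ for every $N$. On the other hand, the term $N\zeta$ increases $g_i$ by $N$ for $i\le m$ and leaves the other $g_i$ unchanged. Therefore

$$\mathcal J=\mathcal J|_{N=0}+N\sum_{i\le m}v_i.$$

This is positive for large $N$, and the sum is then not δ-passive by Lemma 1(b). It follows as well that every δ-passive convex cone of nonimitative hybrids containing all IPC rules consists of rules satisfying (10).

*Linear rates.* Assume (11). Let $U=\{i:p_i>c\}$ and let $L$ be its complement. We may assume that both are nonempty. Only the SEPT part moves agents from $U$ to $L$, so (10) holds if $\hat p_i\le0$ for all $i\in L$.

Otherwise $u:=\min_{l\in U}\hat p_l>0$. Let $j$ have the highest payoff and $k$ the lowest. Since $\hat p_k\le0$, the flow from $U$ to $L$ is at most $u\sum_{i\notin\{j,k\}}\beta_i$. The IPC flow from $L$ into $j$ is

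$$\lambda_j\sum_{i\in L}x_i(\hat p_j-\hat p_i)=\lambda_j\Big(\sum_{i\in L}x_i\hat p_j+\sum_{l\in U}x_l\hat p_l\Big)\ge\lambda_ju.$$

So (11) implies (10).

Conversely, fix $j\ne k$ and a small $\epsilon>0$. Let $x=(1-\epsilon)e_j+\epsilon e_k$, $p_j=1$ and $p_k=1-1/\epsilon$. Choose the other payoffs distinct in $(1-\epsilon,1)$. Then $\hat p=p$ and $j$ is the unique maximizer, so (10) requires

$$0\le\mathcal V_j=\lambda_j+\epsilon(a+\beta_j)-(1-\epsilon)\sum_{i\notin\{j,k\}}\beta_ip_i.$$

Letting $\epsilon\to0$ gives (11). ∎

## 7. Application to a Weighted Congestion Game

The commuting game simulated in [1, §7] is

$$\mathcal F(x)=-\begin{bmatrix}70&30.5&60\\65&55.5&55\\55&25&85\end{bmatrix}x.$$

It is not a potential game [1]. It is contractive, because for $x,y\in\mathbb X$ and $z=y-x$,

$$z'(\mathcal F(y)-\mathcal F(x))=-(30z_2^2+9.5z_2z_3+40z_3^2)\le0.$$

The difference between the largest and smallest payoff is convex in $x$. At the three vertices it equals $15$, $30.5$ and $30$, so $\mathcal F$ takes values in $\mathbb P_{31}$.

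Add imitation to the hybrid rule simulated in [1]:

$$\mathcal T=\tfrac13\big(\mathcal T^{\rm BR}+\mathcal T^{\rm Smith}+\mathcal T^{\rm BNN}\big)+\rho\,\mathcal T^{\rm Rep}.$$

By (8) and Proposition 1, $\mathbb{NE}(\mathcal F)$ is globally asymptotically stable for $0\le\rho\le1+2/93$. For $0\le\rho\le1$, the same conclusion holds in every contractive game, with any number of strategies. In this rule, imitation can thus carry as much weight as the other three behaviors together.

## 8. Conclusions

For nondecreasing IPC rates, condition (6) characterizes the δ-passive hybrids of best response, SEPT, IPC and convex imitation. Without imitation, conditions (9) and (10) give largest δ-passive cones, the first among regular rules. The cone of all nonimitative hybrids is δ-passive if and only if $n=2$.

We have not characterized δ-passivity when imitation is combined with nonmonotone IPC rates, or for imitative rules outside Definition 3. Our necessity statements concern δ-passivity. A rule that violates one of the conditions may still converge in a given contractive game.

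## Appendix

### A. Proof of Corollary 1

By Theorem 2 applied to the data $(a,0,\psi,0)$, it suffices to show that $\sum_jE_j(z_j;r,s)\le0$. Fix $r,s>0$ and put $\theta=s/(r+s)$.

Consider one $\kappa$-monotone rate $\psi$, with its functions $\Psi$, $K$ and $E(u)=E(u;r,s)$. For $u\le0$ we have $E(u)\le0$. For $u>0$, let $A=\max_{[0,u]}\psi$. Then $\psi\ge A/\kappa$ on $[u,\infty)$, so

$$K(v)\ge\Psi(u)+(2v-u)\frac A\kappa\quad\text{for }v\ge u.\tag{18}$$

Use (18) with $v=u+r$, together with $K(u-s)\ge\Psi(u-s)$. This gives

$$\frac{E(u)}\theta\le\frac rs\big(\Psi(u)-\Psi(u-s)\big)-(u+2r)\frac A\kappa\le\frac A\kappa\big((\kappa-2)r-u\big).\tag{19}$$

*Case (a).* With $\kappa=2$, every term $E_j(z_j;r,s)$ is nonpositive.

*Case (b).* The entries $-r$ and $0$ contribute $E(-r)=0$ and $E(0)=-\theta K(r)$. It is enough to show that each of the other $n-2$ entries $u$ satisfies $E(u)\le\theta K(r)/(n-2)$. We may assume that $u>0$. Since $\kappa_n-2=2/(n-2)$, (19) becomes

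$$\frac{E(u)}\theta\le\frac A{\kappa_n}\cdot\frac{2r-(n-2)u}{n-2}.$$

- If $u\le r$, the required bound follows from (18) with $v=r$.
- If $u>r$ and $n\ge4$, the right side is negative.
- If $u>r$ and $n=3$, then $u=s$ and $\kappa_3=4$. In this case
$$\frac rs\Psi(s)\le\Psi(r)+\frac{r(s-r)}sA\le K(r)+\frac{sA}4,$$
and the first inequality in (19) gives $E(s)\le\theta K(r)$.

*Optimality.* Let $\kappa>2$ and $0<\eta<1$. Let $\psi^\eta$ be the piecewise linear rate through $(0,0)$, $(\eta,\kappa)$, $(1,\kappa)$ and $(2,1)$ that equals $1$ on $[2,\infty)$. It is $\kappa$-monotone.

Take $a=0$, $\phi=0$ and $\psi_j=c_j\psi^\eta$ with $c_j>0$. Then $\Psi_j(1)=c_j\kappa(1-\eta/2)$, and $K_j(u)/u\to2c_j$ as $u\to\infty$. For $s=1$ and $z=(-r,0,1,\dots,1)'$,

$$\lim_{r\to\infty}\sum_jE_j(z_j;r,1)=-2c_2+\big(\kappa(1-\eta/2)-2\big)\sum_{j\ge3}c_j.$$

For any $\kappa>2$, this is positive when $\eta$ and $c_2$ are small and the other $c_j$ equal $1$. For $\kappa>\kappa_n$, it is positive when $\eta$ is small and all $c_j$ equal $1$. In both cases (9) fails. Theorem 2 then provides a weighted BNN rule whose sum with this IPC rule is not δ-passive. ∎

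### B. Proof of Corollary 2

If $H$ exists, convexity gives

$$\Psi_*(u)-u\phi_*(u)\le H(u)\le\frac{sH(u+r)+rH(u-s)}{r+s}.$$

Since $H\le K_j$, it follows that

$$E_j(u;r,s)\le u\phi_*(u)\quad\text{for all }u\in\mathbb R\text{ and }r,s>0.\tag{20}$$

Summing over the entries of $z$ gives (9).

Conversely, apply (9) to $z=(-r,0,s,u,\dots,u)'$, divide by $n$, and let $n\to\infty$. This yields (20). The remaining step is the sandwich argument of Baron, Matkowski and Nikodem [15]. Let $H$ be the convex envelope of the nonnegative function $K_j$. In one dimension, $H(u)$ is the infimum of $K_j(u)$ and of the values

$$\frac{sK_j(u+r)+rK_j(u-s)}{r+s},\qquad r,s>0.$$

Each of these is at least $\Psi_*(u)-u\phi_*(u)$, by (20) and because $K_j\ge\Psi_*$. So $H$ lies between the required bounds. ∎
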